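\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\Reg}{\operatorname{Reg}}
\setlist{itemsep=2pt,topsep=4pt}
\DontPrintSemicolon

\title{Instance-Adaptive Regret for Repeated Prophet Inequality,\\
Independent of the Number of Boxes}
\author{Claude}
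\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the repeated prophet inequality problem with prefix feedback: $T$ rounds, $n$ boxes, and unknown independent distributions on $[0,1]$. Let $\omega(x)$ be the probability that the optimal policy meets a value within distance $x$ of its threshold, exact ties excluded. We give a deterministic polynomial-time algorithm that knows neither $T$ nor $\omega$ and has expected regret
\[
O\Big(\inf_{0<x\le1}\Big\{Tx\,\omega(x)+\frac{\log(e+Tx^2)}{x}\Big\}\Big),
\]
with a constant independent of $n$. This is never more than $O(\sqrt T)$, which improves the $O(\sqrt T[1+\log(nT)]^2)$ bound of \citet{wang}, and it is much smaller on most natural classes of instances. With a gap $\gamma$ it is $O(\log(e+T\gamma^2)/\gamma)$, which is optimal up to a constant for $T\ge\gamma^{-2}$. Under a margin condition of exponent $\alpha$ it is $\widetilde O(T^{1/(2+\alpha)})$, and this exponent is optimal. For densities bounded by $L\ge4$, we show that the minimax regret is $\widetilde\Theta(\min\{\sqrt T,\,nL+(LT)^{1/3}\})$ and that the same algorithm attains it.
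\end{abstract}

\section{Introduction}

In a prophet inequality problem, independent values are shown one after another, and a decision maker may keep exactly one of them at the moment it appears. When the distributions are known, backward induction gives the best stopping rule, and this rule earns at least half of the expected maximum \citep{ks,sc}. When they are unknown and the problem is repeated, the rule has to be learned. Under \emph{prefix feedback}, the learner sees only the values up to the box at which it stops, so information about late boxes must be paid for by rejecting early values.

For $n$ boxes and $T$ rounds, the regret against the best stopping rule was reduced from $\widetilde O(n^3\sqrt T)$ \citep{gatmiry} to $\widetilde O(n\sqrt T)$ \citep{agarwal} and then to $\widetilde O(\sqrt{nT})$ \citep{liu}. Most recently, \citet{wang} proved the bound $O(\sqrt T[1+\log(nT)]^2)$. The worst case is $\Omega(\sqrt T)$ already for two boxes \citep{gatmiry}.

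The $\sqrt T$ barrier comes from instances that, with constant probability, present a value within about $T^{-1/2}$ of the optimal threshold. For a fixed instance such close calls become rare as $T$ grows, but the bounds above do not benefit from this. For example, the algorithm of \citet{wang} traverses all boxes with probability at least $T^{-1/2}$ in every round, so it loses at least $\sqrt T$ even when $X_1\equiv1$ and $X_2\equiv0$. This leads to the following question.
\begin{quote}
\emph{Can the regret scale with the frequency of close calls in the instance, at no cost in the worst case and with no dependence on $n$?}
\end{quote}

We show that it can. Theorem~\ref{thm:main} proves the bound displayed in the abstract for every instance and every horizon. Table~\ref{tab} lists the resulting rates, all achieved by one algorithm. The first three rows do not involve $n$, and no row needs a lower bound on the probability of reaching a box.

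\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Instances & Upper bound & Lower bound\\
\midrule
all & $\sqrt T$ & $\sqrt T$\\
$\omega(x)=0$ for $x<\gamma$ & $\log(e+T\gamma^2)/\gamma$ & $\log(e+T\gamma^2)/\gamma$\\
$\omega(x)\le(x/\gamma)^\alpha$ & $(T/\gamma^\alpha)^{\frac1{2+\alpha}}A^{\frac{1+\alpha}{2+\alpha}}$ & $(T/\gamma^\alpha)^{\frac1{2+\alpha}}$\\
densities at most $L$ & $\min\{\sqrt T,\,nLA^2+(LTA^2)^{1/3}\}$ & $\min\{\sqrt T,\,nL+(LT)^{1/3}\}$\\
\bottomrule
\end{tabular}
\caption{Regret up to absolute constants. Here $A=\log(eT)$, $T^{-1/2}\le\gamma\le1/16$ and $L\ge4$. The first two lower bounds are known.}
\label{tab}
\end{table}

\paragraph{The challenge}
Logarithmic regret requires that we stop paying for a box once it is known well enough. Different boxes must therefore be held at different accuracies, although each threshold depends on all later boxes. Moreover, small threshold errors need not cause small losses. Consider the instance $X_i=\frac12-\frac{i}{2n}$ of \citet{wang}. Raising every optimal threshold by $1/n$ makes the policy run to the last box and lose a constant. Yet an explorer that gives up after one extra box learns about one box at a time, which brings back a dependence on $n$. The learner has to know how far an exploration may go.

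\paragraph{Our approach}
We measure distance along the boxes by the rate at which backward induction damps a perturbation of size $\eps$. In this distance the whole instance has length at most $1/\eps$. Each unit of length costs $O(\eps)$ to explore, and errors made several units ahead have little effect. The algorithm divides the boxes into zones of dyadic accuracy and learns blocks of roughly unit length. It explores for a constant number of blocks at the start of each zone and plays cautiously elsewhere. We show that the zone of accuracy $\eps$ is entered only $O(\eps^{-2}\log(e+T\eps^2))$ times in expectation, at cost $O(\eps)$ each. Zones coarser than $x$ thus give the second term of our bound. In finer zones a loss can only begin with a close call, which gives the first term.

\section{Related Work}

\paragraph{Repeated prophet inequality}
The closest work is \citet{wang}, whose model we keep unchanged. We borrow from it the use of nested prefixes, the idea of a bonus for reaching a box (here only in the analysis), and summation by parts over reach weights. \citet{jin} showed that the sample complexity with complete samples does not depend on $n$. Our concentration bound builds on their observations that the error of backward induction is controlled by partial sums and that the variances of the summands telescope. \citet{hu} obtain $\widetilde O(\sqrt{nT})$ regret within a general framework for monotone problems, and \citet{harada} obtain $O(\sqrt T\log T)$ regret with per-round guarantees under full feedback. All of these are worst-case bounds.

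\paragraph{Gap and margin conditions}
Margin conditions come from classification \citep{mt}, and \citet{belomestny} used them for optimal stopping with simulated data. Our problem with two boxes resembles the one-armed bandit with a covariate. For that model, \citet{gz} prove the rate $T^{(1-\alpha)/2}$ for $\alpha<1$, assuming that the optimal rule samples the unknown arm with probability bounded away from zero. We make no such assumption, and the exponent changes to $1/(2+\alpha)$. Gap-dependent bounds for tabular Markov decision processes \citep{sj} are polynomial in the horizon, which here is $n$. Confidence levels of order $\log(T\eps^2)$ at accuracy $\eps$ are taken from the bandit algorithms of \citet{ab} and \citet{ao}. Our lower bounds use the standard two-point method, and the gap case is essentially the bandit lower bound of \citet{bpr}.

\section{Problem Setting and Main Guarantee}

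Let $n\ge2$, and let $D_1,\dots,D_n$ be unknown distributions on $[0,1]$. Every round uses a new independent draw $(X_1,\dots,X_n)$ from their product $D$. The learner inspects the boxes in order, stops at some box $S\le n$ without recall, earns $X_S$, and sees $X_1,\dots,X_S$. A policy $\pi$ has value $V(\pi)=\E_DX_S$, reach probabilities $q_i^\pi=\Pp_D(S\ge i)$, and suboptimality $\Delta(\pi)=\sup_{\pi'}V(\pi')-V(\pi)$. If $\pi_t$ is the policy of round $t$, then $\Reg_T=\E\sum_{t\le T}\Delta(\pi_t)$. We write $\E_D$ for expectation over one fresh round with the policy held fixed. The letter $C$ denotes absolute constants that may change from line to line.

Define
\[
\Phi_l(y)=\E_D\max\{X_l,y\},\qquad
\Phi_{i,j}=\Phi_i\circ\dots\circ\Phi_{j-1},\qquad
v_i=\Phi_{i,n+1}(0),
\]
where $\Phi_{i,i}$ is the identity. These maps are nondecreasing, convex and $1$-Lipschitz, and $\Phi_{i,j}(y)\ge y$. By backward induction, $\Phi_{i,j}(y)$ is the optimal value from box $i$ when reaching box $j$ ends the round with reward $y$. In particular, $v_1$ is the optimal value.

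Put $G_l=X_l-v_{l+1}$, so that $\E_DG_l^+=v_l-v_{l+1}$. The \emph{loss at box $l<n$} is
\[
\Psi_l=G_l^+\ind\{S>l\}+G_l^-\ind\{S=l\},
\]
where $G^\pm=\max\{\pm G,0\}$. We call its two terms the rejection loss and the stopping loss. Since $X_l$ is independent of $\{S\ge l\}$, we have $q_lv_l=\E_D[X_l\ind\{S=l\}]+q_{l+1}v_{l+1}+\E_D\Psi_l$. Summing over $l<i$, for any $i\le n$, and then taking $i=n$ gives
\begin{equation}\label{eq:loss}
v_1=\E_D[X_S\ind\{S<i\}]+q_iv_i+\E_D\sum_{l<i}\Psi_l,
\qquad
\Delta(\pi)=\E_D\sum_{l<n}\Psi_l .
\end{equation}

\begin{definition}[Close-call probability]
For $x>0$, let
\[
\omega(x)=\Pp_D\big(\text{for some }l<n:\ G_1,\dots,G_{l-1}\le0\text{ and }0<|G_l|\le x\big).
\]
\end{definition}

Thus $\omega$ counts only boxes inspected by the optimal policy that continues at ties.

\begin{theorem}[Main guarantee]\label{thm:main}
For all $n$, $D$, $T\ge1$ and $x\in(0,1]$, Algorithm~\ref{alg:main} satisfies
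\[
\Reg_T\le C\Big(Tx\,\omega(x)+\frac{\log(e+Tx^2)}{x}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Algorithm~\ref{alg:main} has all of the following guarantees.
\begin{enumerate}[label=(\alph*)]
\item On every instance, $\Reg_T\le C\sqrt T$.
\item If $\gamma\in(0,1]$ and $\omega(x)=0$ for $x<\gamma$, then $\Reg_T\le C\log(e+T\gamma^2)/\gamma$. Every finitely supported instance has such a $\gamma$.
\item If $\alpha>0$, $T^{-1/2}\le\gamma\le1/16$ and $\omega(x)\le(x/\gamma)^\alpha$ for all $x$, then
\[
\Reg_T\le C(T/\gamma^\alpha)^{1/(2+\alpha)}\,[\log(e+T\gamma^2)]^{(1+\alpha)/(2+\alpha)}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Take $x=T^{-1/2}$ in (a) and $x=\gamma/2$ in (b). In (c), take $x=\gamma[\log(e+T\gamma^2)/(T\gamma^2)]^{1/(2+\alpha)}$, which is at most $2\gamma$.
\end{proof}

\begin{theorem}[Bounded densities]\label{thm:density}
If every $D_l$ has a density bounded by $L$, then Algorithm~\ref{alg:main} satisfies $\Reg_T\le C\big(nL\log^2(eT)+(LT)^{1/3}\log^{2/3}(eT)\big)$.
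\end{theorem}

\section{The Algorithm}

Fix $B=2^{10}$ and $R=2^{15}$. We make no attempt to optimize constants. Phase $K\ge0$ consists of the rounds $4^K\le t<4^{K+1}$. Within phase $K$, for $0\le k\le K$ and $\delta\in(0,1]$, set
\[
\eps_k=2^{-k},\qquad \Lambda_k=4^{K-k},\qquad M_k=\Lambda_k^2,\qquad
m_k(\delta)=\Big\lceil\frac{2^{17}\delta}{\eps_k^2}\log\frac{e\Lambda_k}{\delta}\Big\rceil .
\]
The sample size $m_k(\delta)$ is nondecreasing in $\delta$ and in $K$. Observations are kept across phases. Let $N_l$ be the number of observations of box $l$ so far, so that $N_1\ge\dots\ge N_n$. Let $\wh\Phi_l^m$ and $\wh\Phi_{i,j}^m$ be the empirical versions of $\Phi_l$ and $\Phi_{i,j}$ that use the first $m$ observations of each box. Thus $\wh\Phi^m_{i,j}$ can be computed once $N_{j-1}\ge m$.

\paragraph{Zones and blocks}
Each box $i$ has a \emph{level} $k\in\{0,\dots,K\}$, a \emph{width} $w_i=\eps_k$, and an estimate $u_i$, which is meant to satisfy $v_i\le u_i\le v_i+w_i$. We set $u_{n+1}=w_{n+1}=0$. Levels are nonincreasing in $i$. The boxes of level exactly $k$ form \emph{zone $k$}. If this zone is nonempty, its first box $f_k$ is its \emph{front}.

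The boxes of level at least $k$ form a prefix, which the algorithm partitions into intervals called \emph{$k$-blocks}. Every $k$-block except the last is \emph{complete}. The front $f_k$ is \emph{eligible} if $k<K$ and $f_k$ lies in one of the first $M_k$ $k$-blocks.

\paragraph{Promotion}
A front moves up one level when the uncertainty at some later box has little influence on it. With the current estimates and widths, write
\[
\Gamma^m_{i,j}=\wh\Phi^m_{i,j}(u_j+w_j)-\wh\Phi^m_{i,j}(u_j).
\]

\begin{definition}[Certificate]\label{def:cert}
Let $i=f_k$ and $i<j\le n+1$. Let $\delta$ be the least element of $\{\eps_k,2\eps_k,4\eps_k,\dots,1\}$ that is at least $\min\{1,u_i-u_j+w_j\}$, and let $m=m_k(\delta)$. The pair $(j,m)$ is a \emph{certificate} for $i$ if $N_{j-1}\ge m$ and $\Gamma^m_{i,j}\le\eps_k/4$.
\end{definition}

\paragraph{Thresholds}
A box of zone $k$ is \emph{open} if it lies in one of the first $R$ $k$-blocks that meet zone $k$. Otherwise it is \emph{closed}. Every front is open. The policy stops at the first $l<n$ with $X_l\ge\tau_l$, and at $n$ if there is none, where
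\begin{equation}\label{eq:tau}
\tau_l=\begin{cases}u_{l+1}+Bw_{l+1}&\text{if box $l+1$ is open},\\
u_{l+1}-w_{l+1}&\text{if box $l+1$ is closed}.\end{cases}
\end{equation}

\begin{algorithm}[htbp]
\caption{Promotion of $i=f_k$ with certificate $(j,m)$}\label{alg:promote}
Store $(j_i^k,m_i^k)\gets(j,m)$\;
\eIf{$i=1$}{start the first $(k+1)$-block with $i$\;}{
$c\gets$ the first box of the last $(k+1)$-block\;
\eIf{$i=j_c^k$ \textnormal{or} $\Gamma^{m_c^k}_{c,i}\le\eps_k/4$}{start a new $(k+1)$-block with $i$\;}{append $i$ to the last $(k+1)$-block\;}}
$u_i\gets$ the point of $[u_i-\eps_k,u_i]$ nearest to $\wh\Phi^m_{i,j}(u_j)+\eps_k/16$\;
Raise the level of $i$ to $k+1$\;
\end{algorithm}

\begin{algorithm}[htbp]
\caption{Full schedule}\label{alg:main}
\For{$K=0,1,2,\dots$}{
Give every box level $0$ and estimate $1$; erase all blocks; make $[n]$ the only $0$-block\;
\For{$t=4^K,\dots,4^{K+1}-1$}{
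\While{some eligible front has a certificate}{promote the first such front by Algorithm~\ref{alg:promote}, using the least $j$\;}
Play the policy $\pi_t$ with thresholds \eqref{eq:tau} and record the observed prefix\;}}
\end{algorithm}

In Algorithm~\ref{alg:promote} we always have $c<i\le j_c^k$, because a new block starts at $j_c^k$ at the latest. Hence $\Gamma^{m_c^k}_{c,i}$ can be computed. A phase has at most $nK$ promotions, so round $t$ takes a number of arithmetic operations polynomial in $n$ and $t$.

\paragraph{The key estimate}
For the analysis, draw independent $Y_{l,s}\sim D_l$ in advance, and let the $s$-th inspection of box $l$ reveal $Y_{l,s}$. This leaves the law of the interaction unchanged and defines $\wh\Phi^m_l$ for all $m$. In phase $K$, for $k<K$, let $\mathcal E_k$ be the event that
\[
\big|\wh\Phi^{m_k(\delta)}_{i,j}(y)-\Phi_{i,j}(y)\big|\le\eps_k/16
\]
for all $\delta\in\{\eps_k,2\eps_k,4\eps_k,\dots,1\}$, all $i<j\le n+1$ with $v_i-v_j\le\delta$, and all $y\ge v_j$. Let $\kappa$ be the least $k$ for which $\mathcal E_k$ fails, and let $\kappa=K$ if none fails. Each phase has its own $\kappa$.

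Set $r_{t,k}=q^{\pi_t}_{f_k}$ if, in round $t$, we have $k<\kappa$ and zone $k$ is nonempty. Otherwise set $r_{t,k}=0$. Finally, put $K_T=\lfloor\log_4T\rfloor$ and $\lambda_k=K_T-k+1$. The following proposition is the main step, and it is proved in Section~\ref{sec:closure}.

\begin{proposition}[Visits to a zone]\label{prop:visits}
For $0\le k\le K_T$, we have $W_k:=\E\sum_{t\le T}r_{t,k}\le C\lambda_k4^k$.
\end{proposition}

\section{Three Deterministic Lemmas}

Throughout this section we fix the table $(Y_{l,s})$ and a phase, and hence $\kappa$. We drop the round index $t$.

For $a>0$, define the \emph{hazard} of a box and of an interval $[i,j)$ by
\[
h_l(a)=\E_D\min\{G_l^+/a,1\},\qquad H_a(i,j)=\sum_{l=i}^{j-1}h_l(a).
\]
This is the distance described in the introduction. Directly from the definition, for $0<c\le a$,
\begin{equation}\label{eq:haz}
\frac ca\,h_l(c)\le h_l(a)\le h_l(c),\qquad
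\Pp_D(G_l<a)\ge1-h_l(a),\qquad H_a(1,n+1)\le\frac1a .
\end{equation}
Let $\rho_{i,j}(c)=\Phi_{i,j}(v_j+c)-v_i$ be the gain at box $i$ from a bonus $c\ge0$ for reaching box $j$. Then $\rho_{l,l+1}(c)=c-\E_D\min\{G_l^+,c\}\in[0,c]$ and $\rho_{i,j}=\rho_{i,i+1}\circ\dots\circ\rho_{j-1,j}$. For $0\le c\le a$ we have $c-ah_l(a)\le\rho_{l,l+1}(c)\le c(1-h_l(a))$. Iterating gives
\begin{equation}\label{eq:rho}
\rho_{i,j}(a)\ge a\big(1-H_a(i,j)\big),\qquad
\rho_{i,j}(c)\le c\prod_{l=i}^{j-1}\big(1-h_l(a)\big)\le c\,e^{-H_a(i,j)}.
\end{equation}

The first lemma says that the state is correct up to level $\kappa$.

\begin{lemma}[Estimates are accurate and blocks have unit length]\label{lem:state}
At every moment of the phase:
\begin{enumerate}[label=(\alph*)]
\item A box $i$ of level at most $\kappa$ satisfies $v_i\le u_i\le v_i+w_i$. A box of higher level satisfies $|u_i-v_i|\le2\eps_\kappa$.
\item For $k\le\kappa$, every $k$-block $[c,c')$ has $H_{\eps_k}(c,c')\le13$. If the block is complete, then also $H_{\eps_k}(c,c')\ge1/2$.
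\end{enumerate}
\end{lemma}

\begin{proof}
Let $k<\kappa$ and $\eps=\eps_k$. Suppose that $v_i-v_j\le\delta$ for a dyadic $\delta\in[\eps,1]$, that $m=m_k(\delta)$, and that $v_j\le u_j\le v_j+w_j$. The increment $\Phi_{i,j}(u_j+w_j)-\Phi_{i,j}(u_j)$ is at least $\rho_{i,j}(w_j)$ by convexity, and at most $\rho_{i,j}(2w_j)$ by monotonicity. So $\mathcal E_k$ gives
\begin{equation}\label{eq:test}
\rho_{i,j}(w_j)-\eps/8\le\Gamma^m_{i,j}\le\rho_{i,j}(2w_j)+\eps/8 .
\end{equation}

We prove the claims about levels up to $\kappa$ by induction over promotions. They hold initially, because $v_i\in[0,1]$ and $H_1(1,n+1)\le1$. Consider a promotion of $i$ from level $k<\kappa$ with certificate $(j,m)$. No box from $i$ on has level above $k$, so $v_i-v_j\le\min\{1,u_i-u_j+w_j\}\le\delta$. By \eqref{eq:test},
\begin{equation}\label{eq:cert}
\rho_{i,j}(w_j)\le3\eps/8 .
\end{equation}
Hence $v_i\le\Phi_{i,j}(u_j)\le v_i+3\eps/8$, and so $\wh\Phi^m_{i,j}(u_j)+\eps/16\in[v_i,v_i+\eps/2]$. Projection onto $[u_i-\eps,u_i]$, which contains $v_i$, keeps the value in this range.

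Next consider the block rule, in which $w_i=\eps$. Since $i\le j_c^k$, we have $v_c-v_i\le v_c-v_{j_c^k}$, so \eqref{eq:test} applies to $(c,i)$ with sample size $m_c^k$.

If a new block starts at $i>1$, then $\rho_{c,i}(\eps)\le3\eps/8$. This follows from \eqref{eq:test}, or, when $i=j_c^k$, from \eqref{eq:cert} for the earlier promotion of $c$. By \eqref{eq:haz} and \eqref{eq:rho}, the block just completed has $H_{\eps/2}(c,i)\ge H_\eps(c,i)\ge5/8$. A block consisting of one box has hazard at most $1$.

If $i$ is appended, then $\rho_{c,i}(2\eps)>\eps/8$ by \eqref{eq:test}. Now \eqref{eq:rho} gives $H_{2\eps}(c,i)<\log16<3$, and therefore $H_{\eps/2}(c,i+1)\le4\cdot3+1=13$. This completes the induction.

Finally, promotions from levels $\kappa,\kappa+1,\dots$ only lower $u_i$, and by less than $2\eps_\kappa$ in total. This gives the second part of (a).
\end{proof}

We charge the decision at box $l$ to the zone of box $l+1$. Let $I_k$ be the set of $l\in[n-1]$ such that box $l+1$ has level $k$, and let $I_{\ge k}=\bigcup_{k'\ge k}I_{k'}$. The set $I_{\ge k}$ is a prefix.

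\begin{lemma}[Loss within zones]\label{lem:loss}
In every round and for every $k\le\kappa$:
\begin{enumerate}[label=(\alph*)]
\item $|\tau_l-v_{l+1}|\le2B\eps_k$ for all $l\in I_{\ge k}$;
\item if $k<\kappa$, then $\E_D\sum_{l\in I_k}\Psi_l\le C\eps_kr_k$;
\item $\E_D\sum_{l\in I_{\ge k}}\Psi_l\le CM_\kappa\,\eps_k\,\omega(2B\eps_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:tau} and Lemma~\ref{lem:state}(a). A positive loss at $l$ requires $X_l$ to lie between $\tau_l$ and $v_{l+1}$. Hence, for $l\in I_{\ge k}$,
\begin{equation}\label{eq:close}
\Psi_l>0\quad\Longrightarrow\quad\Psi_l=|G_l|\le2B\eps_k .
\end{equation}
Put $c_l=\E_D[G_l^+\ind\{X_l<\tau_l\}]$. By (a) and \eqref{eq:haz}, $c_l\le2B\eps_kh_l(\eps_k)$ for $l\in I_{\ge k}$.

Let $l\in I_k$. If box $l+1$ is closed, then $\tau_l\le v_{l+1}$ and $c_l=0$. Otherwise $l=f_k-1$, or $l$ is itself an open box of zone $k$. A box of level above $\kappa$ was once an eligible front of zone $\kappa$, so it lies in the first $M_\kappa$ $\kappa$-blocks. Lemma~\ref{lem:state}(b) therefore gives
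\begin{equation}\label{eq:csum}
\sum_{l\in I_k}c_l\le2B(1+13R)\eps_k\quad(k\le\kappa),\qquad
\sum_{l\in I_{\ge\kappa+1}}c_l\le26BM_\kappa\eps_\kappa .
\end{equation}

For (b), the front is open, so box $f_k-1$, if it exists, has no stopping loss. Its rejection loss is at most $2B\eps_k\ind\{S\ge f_k\}$. Every other $l\in I_k$ has $l\ge f_k$ and expected rejection loss $q_lc_l\le r_kc_l$. The stopping losses of these boxes sum to at most $2B\eps_k\ind\{S\ge f_k\}$. Now apply \eqref{eq:csum}.

For (c), let $\sigma$ be the first $l\in I_{\ge k}$ with $\Psi_l>0$, and let $\sigma=\infty$ if there is none. If $\sigma<\infty$, then every earlier box was rejected without loss and so has $G_l\le0$. By \eqref{eq:close}, $\Pp_D(\sigma<\infty)\le\omega(2B\eps_k)$. The event $\{\sigma<l\}$ is independent of $X_l$, and a round has at most one stopping loss. Hence
\[
\E_D\sum_{l\in I_{\ge k}}\Psi_l\le\Pp_D(\sigma<\infty)\Big(4B\eps_k+\sum_{l\in I_{\ge k}}c_l\Big).
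\]
Summing \eqref{eq:csum} over the levels from $k$ on bounds the bracket by $CM_\kappa\eps_k$.
\end{proof}

The last lemma shows that visits to an eligible front are useful. Its statement uses a partition that depends only on $D$ and $k$. Scan the boxes from left to right, and end a \emph{cell} as soon as the sum of $h_l(B\eps_k)$ over it reaches $1/2$, or at box $n$. By \eqref{eq:haz}, there are at most $1+2/(B\eps_k)\le2/\eps_k$ cells. For the last box $b$ of a cell, let
\[
\delta_b=\min\Big\{1,\ 3\eps_k+3\sum_l(v_l-v_{l+1})\Big\},
\]
where $l$ runs over this cell and the (at most) $20$ cells just before it. Each box is counted at most $21$ times, so
\begin{equation}\label{eq:mass}
\sum_b\delta_b\le6+63=69 .
\end{equation}

\begin{lemma}[Visits to a front make progress]\label{lem:progress}
Suppose that a round is played in which $k<\kappa$ and zone $k$ has an eligible front. Then at least one of the following holds.
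\begin{enumerate}[label=(\roman*)]
\item $r_k\le16\cdot2^sr_{k-s}$ for some $s$ with $10\le s\le k$.
\item For the last box $b$ of one of the first $47M_k$ cells, $N_b<m_k(\delta_b)$ and $r_k\le16Bq_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $i=f_k$, $\eps=\eps_k$, $a=B\eps$, and $p(j)=\prod_{l=i}^{j-1}(1-h_l(a))$. Let $j$ be the least index greater than $i$ such that
\[
j=n+1,\qquad\text{or}\qquad p(j)\le\frac1{8B},\qquad\text{or}\qquad w_j\ge a .
\]
Then $p(j-1)>1/(8B)$ and $w_{j-1}<a$. Let $b$ be the last box of the cell containing $j-1$. Since $H_a(j-1,b)<1/2$,
\begin{equation}\label{eq:pb}
p(b)>\frac1{16B},\qquad H_a(i,b)<\log(16B)<10 .
\end{equation}

We claim that every box in $(i,b]$ is open. Suppose that such a box $l$ is closed, and let $k'\le k$ be its level. Then $[f_{k'},l)\subseteq[i,b)$ contains at least $R-1$ complete $k'$-blocks. By \eqref{eq:haz} and Lemma~\ref{lem:state}(b),
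\[
H_a(i,b)\ge\frac{H_\eps(i,b)}B\ge\frac{H_{\eps_{k'}}(i,b)}B\ge\frac{R-1}{2B}>10,
\]
which contradicts \eqref{eq:pb}. Thus $\tau_l\ge v_{l+1}+a$ for $i\le l<b$, and \eqref{eq:haz} yields
\begin{equation}\label{eq:reach}
q_l\ge q_i\,p(l)\qquad(i\le l\le b).
\end{equation}

\emph{Case 1: $\rho_{i,j}(2w_j)>\eps/8$.} Then $j\le n$, because $w_{n+1}=0$. Also $w_j\ge a$. Otherwise, widths being dyadic, we would have $2w_j\le a$ and $p(j)\le1/(8B)$, and \eqref{eq:rho} would give $\rho_{i,j}(2w_j)\le\eps/8$. So $j$ is the front of a zone $k-s$ with $s\ge10$.

Let $c=\rho_{j-1,j}(2w_j)=2w_j(1-h_{j-1}(2w_j))$. If $c\le a$, then \eqref{eq:rho} gives $c\,p(j-1)\ge\rho_{i,j-1}(c)>\eps/8$. If $c>a$, then $c\,p(j-1)>a/(8B)=\eps/8$ as well. The front $j$ is open, so $\tau_{j-1}\ge v_j+2w_j$. By \eqref{eq:haz}, box $j-1$ is rejected with conditional probability at least $c/(2w_j)$. With \eqref{eq:reach}, we obtain
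\[
q_j\ge q_i\,p(j-1)\frac{c}{2w_j}\ge\frac{q_i\,\eps}{16w_j}=\frac{q_i}{16\cdot2^s},
\]
which is (i).

\emph{Case 2: $\rho_{i,j}(2w_j)\le\eps/8$.} Take $\delta$ and $m$ as in Definition~\ref{def:cert} for the pair $(i,j)$. Lemma~\ref{lem:state}(a) gives $v_i-v_j\le\delta$, so $\Gamma^m_{i,j}\le\eps/4$ by \eqref{eq:test}. No eligible front has a certificate when a round is played. Hence $N_b\le N_{j-1}<m_k(\delta)$.

From $\Phi_{i,j}(y)\ge y$ we get $2w_j\le v_i-v_j+\eps/8$. Consequently
\[
\delta\le\max\{\eps,\ 2(v_i-v_j+\eps+w_j)\}\le3(v_i-v_j)+3\eps .
\]
By \eqref{eq:pb}, at most $19$ cells lie strictly between the cells of $i$ and $b$. Therefore $\delta\le\delta_b$, and so $N_b<m_k(\delta_b)$. Eligibility gives $H_a(1,i)\le H_\eps(1,i)\le13M_k$. Thus fewer than $2(13M_k+10)\le46M_k$ cells precede the cell of $b$. Finally, \eqref{eq:pb} and \eqref{eq:reach} give $q_i\le16Bq_b$. This is (ii).
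\end{proof}

\section{Concentration Bound}

We now show that $\kappa$ is rarely far below $K$. No union bound over boxes is taken.

\begin{theorem}[Accuracy of each level]\label{thm:conc}
In every phase $K$, we have $\Pp(\kappa=k)\le\Lambda_k^{-4}$ for $0\le k\le K$. Consequently $\E M_\kappa\le2$ and $\E\eps_\kappa^2\le2\cdot4^{-K}$.
\end{theorem}

The proof uses the following inequality, which is derived from standard tools in Appendix~\ref{app}.

\begin{lemma}[Maximal inequality for monotone functions]\label{lem:max}
Let $\phi_1,\dots,\phi_N$ be independent random continuous nonincreasing functions from $[0,1]$ to $[0,1]$, with $\phi_s(1)=0$ and $\sum_s\E\phi_s(0)\le\mu$. Then, for $0<\zeta\le4\mu$,
\[
\Pp\Big(\max_{p\le N}\sup_z\Big|\sum_{s\le p}\big(\phi_s(z)-\E\phi_s(z)\big)\Big|\ge\zeta\Big)\le4e^{-\zeta^2/(16\mu)}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
The case $k=K$ is trivial, since $\Lambda_K=1$. Fix $k<K$ and a dyadic $\delta\in[\eps_k,1]$, and write $\eps=\eps_k$ and $m=m_k(\delta)$. For $z\ge0$, let $v_l(z)=\Phi_{l,n+1}(z)$. This function is continuous and nondecreasing, with $v_l(0)=v_l$ and $v_l(z)\ge z$. Hence every $y\ge v_j$ equals $v_j(z)$ for some $z$. Put
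\[
\phi_{l,s}(z)=\big(Y_{l,s}-v_{l+1}(z)\big)^+,\qquad
\xi_l(z)=\frac1m\sum_{s=1}^m\big(\phi_{l,s}(z)-\E\phi_{l,s}(z)\big).
\]
Then $\xi_l(z)=(\wh\Phi^m_l-\Phi_l)(v_{l+1}(z))$, and $\phi_{l,s}$ vanishes for $z\ge1$.

Fix $i<j$ and $y=v_j(z)$, and let $\eta_l=\wh\Phi^m_{l,j}(y)-\Phi_{l,j}(y)$. The map $\wh\Phi_l^m$ is nondecreasing and $1$-Lipschitz. So $\eta_j=0$ and $\eta_l=\chi_l\eta_{l+1}+\xi_l(z)$ for some $\chi_l\in[0,1]$. It follows that
\[
\eta_i=\sum_{l=i}^{j-1}\chi_i\cdots\chi_{l-1}\,\xi_l(z).
\]
The weights are nonnegative and nonincreasing, and the first is $1$. Summation by parts gives
\begin{equation}\label{eq:abel}
|\eta_i|\le\max_{i\le l<j}|\xi_i(z)+\dots+\xi_l(z)|.
\end{equation}

For integers $0\le g\le1/\delta$, let $J_g=\{l:g\delta\le v_{l+1}\le v_l\le(g+2)\delta\}$. Each $J_g$ is an interval with $\sum_{l\in J_g}(v_l-v_{l+1})\le2\delta$. If $v_i-v_j\le\delta$, then $[i,j)\subseteq J_g$ for $g=\lfloor v_j/\delta\rfloor$. Apply Lemma~\ref{lem:max} to the functions $\phi_{l,s}$ with $l\in J_g$ and $s\le m$, ordered by $l$, taking $\mu=2m\delta$ and $\zeta=m\eps/32$. Except with probability at most
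\[
4\exp\Big(-\frac{m\eps^2}{2^{15}\delta}\Big)\le4\Big(\frac{\delta}{e\Lambda_k}\Big)^4,
\]
the sum of the $\xi_l(z)$ over each prefix of $J_g$ is at most $\eps/32$ in absolute value, for all $z$. In that case the right side of \eqref{eq:abel} is at most $\eps/16$ whenever $[i,j)\subseteq J_g$. There are at most $2/\delta$ values of $g$, so summing over dyadic $\delta$ gives
\[
\Pp(\kappa=k)\le\Pp(\mathcal E_k^c)\le\sum_{\delta}8e^{-4}\delta^3\Lambda_k^{-4}\le\Lambda_k^{-4}.
\]
The two expectation bounds follow from $M_k=\Lambda_k^2$ and $\eps_k^2=4^{-K}\Lambda_k$.
\end{proof}

\section{Level Closure and Final Regret}\label{sec:closure}

We first close the recursion between levels and then sum the losses.

\begin{proof}[Proof of Proposition~\ref{prop:visits}]
Fix $k$. We divide the rounds with $r_{t,k}>0$ into three types.

\emph{The front is not eligible.} Then $i=f_k$ is preceded by at least $M_k$ complete $k$-blocks. For $a=\Lambda_k\eps_k$, Lemma~\ref{lem:state}(b) and \eqref{eq:haz} give $H_a(1,i)\ge\Lambda_k/2$. Suppose that reaching box $i$ ended the round with reward $v_i+a$. The optimal value would be $v_1+\rho_{1,i}(a)$, and by \eqref{eq:loss} the policy $\pi_t$ would earn $v_1+aq_i-\E_D\sum_{l<i}\Psi_l$. Every $l<i$ belongs to $I_{\ge k}$. So \eqref{eq:rho} and Lemma~\ref{lem:loss}(c) give
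\[
aq_i\le\rho_{1,i}(a)+\E_D\sum_{l<i}\Psi_l\le ae^{-\Lambda_k/2}+CM_\kappa\eps_k .
\]
Thus $r_{t,k}\le CM_\kappa/\Lambda_k$. Phase $K$ has $3\cdot4^K$ rounds and $\E M_\kappa\le2$, so its rounds of this type contribute at most $C4^k$ to $W_k$. Only phases with $k<K\le K_T$ contribute, for a total of at most $C\lambda_k4^k$.

\emph{The front is eligible and Lemma~\ref{lem:progress}(ii) holds.} Let $\bar\Lambda$ and $\bar m$ denote $\Lambda_k$ and $m_k$ in phase $K_T$, and let $Q=47\bar\Lambda^2$. In a round of this type,
\[
r_{t,k}\le16B\sum_bq_b^{\pi_t}\,\ind\{N_b<\bar m(\delta_b)\},
\]
where $b$ runs over the last boxes of the first $Q$ cells. These boxes and the numbers $\bar m(\delta_b)$ are deterministic. Given the observed past, $N_b$ increases in round $t$ with probability $q_b^{\pi_t}$. Hence the expected sum of the right side over all rounds is at most $16B\sum_b\bar m(\delta_b)$.

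We have $\delta\log(1/\delta)\le\delta\log Q+1/Q$, because $\log y\le y$. There are at most $\min\{Q,2/\eps_k\}$ boxes $b$ in the sum. By \eqref{eq:mass},
\[
\sum_b\bar m(\delta_b)\le\frac2{\eps_k}+2^{17}4^k\big(69\log(e\bar\Lambda Q)+1\big)\le C\lambda_k4^k .
\]

\emph{The remaining rounds.} These satisfy Lemma~\ref{lem:progress}(i). Adding the three contributions gives, for an absolute constant $C_0$,
\[
W_k\le C_0\lambda_k4^k+16\sum_{s=10}^k2^sW_{k-s}.
\]
Now $\lambda_{k-s}\le(1+s)\lambda_k$ and $16\sum_{s\ge10}(1+s)2^{-s}=3/8$. Induction on $k$ yields $W_k\le2C_0\lambda_k4^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k_0\in\{0,\dots,K_T\}$. In round $t$, apply Lemma~\ref{lem:loss}(c) at level $\min\{k_0,\kappa\}$ and Lemma~\ref{lem:loss}(b) at all lower levels. By \eqref{eq:loss},
\[
\Delta(\pi_t)\le C\sum_{k<k_0}\eps_kr_{t,k}+CM_\kappa\,\eps_{k_0}\,\omega(2B\eps_{k_0})+C\sum_{k<k_0}\ind\{\kappa=k\}M_k\eps_k .
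\]
Take expectations and sum over $t\le T$. By Proposition~\ref{prop:visits}, the first term contributes at most $C\sum_{k<k_0}\lambda_k2^k\le C\lambda_{k_0}2^{k_0}$. For the second we use $\E M_\kappa\le2$. In the third, Theorem~\ref{thm:conc} bounds the contribution of index $k$ by a constant times
\[
\eps_k\sum_{K\ge k}3\cdot4^K16^{k-K}=4\cdot2^k .
\]
Therefore
\begin{equation}\label{eq:final}
\Reg_T\le C\big(T\eps_{k_0}\,\omega(2B\eps_{k_0})+\lambda_{k_0}/\eps_{k_0}\big).
\end{equation}

If $x\ge2B\eps_{K_T}$, let $k_0$ be the least index with $2B\eps_{k_0}\le x$. Then $x/(4B)<\eps_{k_0}\le x$ and $\lambda_{k_0}\le1+\log_4(Tx^2)$. Since $\omega$ is nondecreasing, \eqref{eq:final} proves the claim. Otherwise $x<4B/\sqrt T$. In that case \eqref{eq:final} with $k_0=K_T$ gives $\Reg_T\le C\sqrt T\le4BC/x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Let $k\le\kappa$ and $l\in I_{\ge k}$. By \eqref{eq:close} and the density bound, $\E_D\Psi_l\le CL\eps_k^2q_l$. For $k<\kappa$, every $l\in I_k$ other than $f_k-1$ has $q_l\le r_{t,k}$. For $l=f_k-1$ we may also use Lemma~\ref{lem:loss}(b). Hence
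\[
\Delta(\pi_t)\le C\sum_{k<\kappa}\Big(nL\eps_k^2r_{t,k}+\min\{\eps_kr_{t,k},\,L\eps_k^2\}\Big)+CnL\eps_\kappa^2 .
\]
Let $A=\log(eT)$. Proposition~\ref{prop:visits} and Theorem~\ref{thm:conc} give
\[
\Reg_T\le C\sum_{k\le K_T}\Big(nLA+\min\{A2^k,\,LT4^{-k}\}\Big)+CnLA .
\]
Splitting the sum of the minima at $8^k=LT/A$ bounds it by $C(LTA^2)^{1/3}$.
\end{proof}

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Fix $n\ge2$, $T\ge1$, and any algorithm, possibly randomized.
\begin{enumerate}[label=(\alph*)]
\item For all $x\in(0,1/16]$ and $p\in[0,1]$, there is an instance with $\omega(y)=0$ for $y<x$ and $\omega(y)\le p$ for $y\le1/16$ on which
\[
\Reg_T\ge\frac{\log(1+64Tpx^2)}{512x}.
\]
\item For every $L\ge4$, there is an instance with densities bounded by $L$ on which $\Reg_T=\Omega(\min\{\sqrt T,\,nL+(LT)^{1/3}\})$, with an absolute implied constant.
\end{enumerate}
\end{theorem}

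\begin{proof}
Let $\eps\in(0,1/8]$. We use pairs of instances $D^\pm$ that agree on the first $n-1$ boxes. The last box has density $1\mp4\eps$ on $[0,1/2]$ and $1\pm4\eps$ on $(1/2,1]$. Its mean is $1/2\pm\eps$, and
\[
\mathrm{KL}(D_n^-\|D_n^+)=4\eps\log\frac{1+4\eps}{1-4\eps}\le64\eps^2 .
\]
Let $\mathcal R$ be the larger of the two regrets, and suppose that $\Delta^+(\pi)+\Delta^-(\pi)\ge\beta$ for every policy $\pi$. Fix $T'\le T$, and let $N$ count the inspections of box $n$ in the first $T'$ rounds. By the chain rule, the laws of the history before any round $t\le T'$ have divergence at most $64\eps^2\E^-N$. The Bretagnolle--Huber inequality states that $\int\min\{dP,dP'\}\ge\frac12e^{-\mathrm{KL}(P\|P')}$ \citep[Lemma~2.6]{tsybakov}. Applying it in each of these rounds gives
\begin{equation}\label{eq:bh}
\mathcal R\ge\frac{\beta T'}4\exp(-64\eps^2\,\E^-N).
\end{equation}
Below, $U$ is the uniform law on $[\frac12-\frac\eps2,\frac12+\frac\eps2]$, and values in this interval are called \emph{central}.

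(a) Take $\eps=2x$. The first $n-2$ boxes are uniform on $[0,1/4]$, and box $n-1$ has law $pU+(1-p)\mathrm{Unif}[3/4,1]$. In both instances $G_l\le-1/8$ for $l\le n-2$, and $G_{n-1}\ge1/8$ unless $X_{n-1}$ is central. A central value has $G_{n-1}\ge x$ under $D^-$ and $G_{n-1}\le-x$ under $D^+$. This proves the claims about $\omega$.

When $X_{n-1}$ is central, every choice of stopping box has total loss at least $x$ in one of the two instances. So \eqref{eq:loss} allows $\beta=px$. Under $D^-$, each inspection of box $n$ comes with a loss of at least $x$, so $\E^-N\le\mathcal R/x$. With $T'=T$ and $s=256x\mathcal R$, inequality \eqref{eq:bh} gives $se^s\ge64Tpx^2$. The claim follows because $e^{2s}-1\ge se^s$.

(b) Let $L'=\min\{L,\sqrt T\}$. Use the instances of (a) with $x=(L'T)^{-1/3}/16$ and $p=2L'x\le1/8$. Their densities are at most $\max\{4,L'\}\le L$, and $64Tpx^2=1/32$. This gives the lower bound $\Omega(\min\{(LT)^{1/3},\sqrt T\})$.

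For the other term, let $\nu=\min\{(n-1)L,\sqrt T\}$, $\eps=1/(8\nu)$ and $p=1/(8(n-1))$. Give each of the first $n-1$ boxes the law $pU+(1-p)\mathrm{Unif}[0,1/4]$. All densities are at most $\max\{4,p/\eps\}\le L$. Let $D^0$ be the same instance with a uniform last box, so that $V^+(\pi)+V^-(\pi)=2V^0(\pi)$ for every $\pi$. The three optimal values satisfy
\[
v_1^0\le\frac12+(n-1)p\,\frac\eps8=\frac12+\frac\eps{64},\qquad
v_1^+\ge\frac12+\eps,\qquad v_1^-\ge\frac12-\eps+\frac\eps{16}.
\]
The first bound uses $v_l^0-v_{l+1}^0\le\E(X_l-\frac12)^+$. The last comes from accepting the first central value among the first $n-1$ boxes, which exists with probability at least $1-e^{-1/8}\ge1/16$. Hence we may take $\beta=\eps/32$. With $T'=\lfloor\nu^2\rfloor$ we have $64\eps^2\E^-N\le1$, and \eqref{eq:bh} gives $\mathcal R=\Omega(\nu)$. The larger of the two lower bounds proves (b).
\end{proof}

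Part (a) gives the first three rows of Table~\ref{tab}: take $(x,p)=(1/(16\sqrt T),1)$, then $(x,p)=(\gamma,1)$, and then $x=(\gamma^\alpha/T)^{1/(2+\alpha)}$ with $p=(x/\gamma)^\alpha$.

More generally, let $F$ be any nondecreasing function with values in $[0,1]$, and consider the instances with $\omega\le F$ on $(0,1/16]$. Put $x_*=\sup\{x\le1/16:Tx^2F(x)\le1\}$. Theorem~\ref{thm:main} at $x_*/2$ gives regret $O(\log(eT)/x_*)$ on this class. If $x_*\le1/32$, part (a) with $x=2x_*$ and $p=F(x)$ gives the lower bound $\Omega(1/x_*)$. So, without knowing $F$, the algorithm is within a factor $O(\log(eT))$ of one plus the minimax regret of every such class.

\section{Conclusion and Future Direction}

The regret of the repeated prophet inequality problem under prefix feedback is controlled by how often the optimal policy faces a close call, whatever the number of boxes. One algorithm is optimal up to constants both in the worst case and under a gap. Under margin and density conditions, our upper and lower bounds still differ by logarithmic factors. Theorem~\ref{thm:lower}(a) suggests that the right confidence level at accuracy $x$ is $\log(e+Tx^2\omega(x))$. We leave open whether an algorithm can adapt to this quantity.

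\appendix
\section{Proof of the Maximal Inequality for Monotone Functions}\label{app}

This appendix proves Lemma~\ref{lem:max}. Let $Z_p=\sup_z|\sum_{s\le p}(\phi_s(z)-\E\phi_s(z))|$, and let $0<\theta\le1/2$. The sequence $Z_p$ is the norm of a sum of independent centered random functions, so $e^{\theta Z_p}$ is a submartingale. Doob's inequality and symmetrization with independent uniform signs $\sigma_s$ give
\[
\Pp\Big(\max_pZ_p\ge\zeta\Big)\le e^{-\theta\zeta}\,\E e^{\theta Z_N}
\le e^{-\theta\zeta}\,\E\exp\Big(2\theta\sup_z\Big|\sum_s\sigma_s\phi_s(z)\Big|\Big).
\]

Condition on the functions, and put $\beta_s=\phi_s(0)$. By monotonicity and continuity, there are independent random variables $U_s\in[0,1]$, also independent of the signs, such that $\phi_s(z)=\beta_s\Pp(U_s>z)$. By Jensen's inequality, replacing $\phi_s(z)$ with $\beta_s\ind\{U_s>z\}$ can only increase the last expectation.

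Now condition on the $U_s$ as well, and list the indices in decreasing order of $U_s$. For each $z$, the sum $\sum_s\sigma_s\beta_s\ind\{U_s>z\}$ is a partial sum of the independent symmetric variables $\sigma_s\beta_s$ in this order. By L\'evy's inequality, the tail of the largest absolute partial sum is at most twice the tail of the absolute value of the full sum. The conditional expectation is therefore at most
\[
2\,\E_\sigma\exp\Big(2\theta\Big|\sum_s\sigma_s\beta_s\Big|\Big)\le4\prod_s\cosh(2\theta\beta_s)\le4\prod_s(1+4\theta^2\beta_s).
\]
Here we used $\cosh y\le1+y^2$ for $|y|\le1$, and $\beta_s^2\le\beta_s$. The $\beta_s$ are independent, so the right side has expectation at most $4e^{4\theta^2\mu}$. Hence
\[
\Pp\Big(\max_pZ_p\ge\zeta\Big)\le4\exp(-\theta\zeta+4\theta^2\mu).
\]
Taking $\theta=\zeta/(8\mu)\le1/2$ proves the lemma. \qed

\end{document}
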